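# A short proof of the Bernstein–von Mises Theorem for growing parameter dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2013) stated a finite sample Bernstein–von Mises (BvM) Theorem which allows a large parameter dimension, a misspecified model, and a non-concave log-likelihood. We give a short self-contained proof. Jensen's inequality on shrunken copies of a convex set replaces chaining, and one comparison with the Gaussian law gives all the assertions about the posterior. The original condition on the localization radius is insufficient, as we show by examples. Once a lost factor is restored and the numerical constants in that condition are enlarged, every conclusion holds with its original constants and probability, whatever the size of the error term.

*AMS Subject Classification:* Primary 62F15. Secondary 62F25.

## 1 Introduction

The BvM Theorem says that a posterior distribution is close to a normal law whose covariance is the inverse Fisher information. Its classical form concerns a fixed model and a sample size tending to infinity; see van der Vaart (1998), and Kleijn and van der Vaart (2012) for misspecified models. When the number $p$ of parameters is large, explicit error bounds are needed. Building on Spokoiny (2012), Theorem 2.4 of Spokoiny (2013), cited below as S13, gives such bounds for posterior probabilities, the Laplace transform, the mean, and the covariance. For $n$ i.i.d. observations they are of order $(p^3/n)^{1/2}$.

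The proof in S13 imports a chaining theorem, extends it to vector fields, and approximates first the gradient of the log-likelihood and then the log-likelihood itself. It bounds the posterior tail by a different Gaussian integral on each of a sequence of shells, and finishes with several lemmas on truncated Gaussian integrals.

The present proof has three steps.

1. An averaging inequality bounds the oscillation of the stochastic remainder. No nets or entropy bounds are used.
2. One radial integral bounds the tails of both the posterior and its Gaussian approximation.
3. The resulting bound on the density ratio gives all the conclusions.

No result of S13 or of empirical process theory is used. The argument also removes the restriction to a small error term which S13 makes when treating the moments.

One qualification is necessary. Theorem 2.4 of S13 is false as printed, so we prove it with a corrected radius condition. Remark 2.2 describes the correction, and Section 2.3 shows why it is needed.

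The set-up is as follows. The data $\boldsymbol Y$ have law $\mathbb P$, and $L(\theta)$, $\theta\in\Theta\subseteq\mathbb R^p$, is the log-likelihood of a family which need not contain $\mathbb P$. Put
$$
\theta^*=\operatorname*{argmax}_{\theta}\mathbb EL(\theta),\qquad D_0^2=-\nabla^2\mathbb EL(\theta^*)>0,\qquad \xi=D_0^{-1}\nabla L(\theta^*),\qquad \breve\theta=\theta^*+D_0^{-1}\xi .
$$
The prior is flat. Thus, given $\boldsymbol Y$, the parameter $\vartheta$ has density proportional to $e^{L(\theta)}$ on $\Theta$. Its conditional mean and covariance are $\bar\vartheta$ and $\mathfrak S^2$. We write $\gamma$ for a standard normal vector in $\mathbb R^p$, $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{osc}_Cf=\sup_Cf-\inf_Cf$.

Section 2 contains the conditions, the theorem, and the examples. The whole proof consists of Section 3 and the Appendix.

## 2 Main results

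We use the coordinates $u=D_0(\theta-\theta^*)$. Let $U$ be the image of $\Theta$, and put
$$
U(r)=\{u\in U:\|u\|\le r\},\qquad r^*=\sup_{u\in U}\|u\|\le\infty .
$$
Fix a radius $r_0$. We assume that $\Theta$ is convex and that $U(r_0)$ is the full ball of radius $r_0$. Both assumptions are implicit in S13, in the Taylor expansions and the Gaussian integrals respectively.

With $\zeta=L-\mathbb EL$, decompose the log-likelihood ratio as
$$
\ell(u):=L(\theta)-L(\theta^*)=\xi^\top u-K(u)+R(u),
$$
where $K(u)=\mathbb EL(\theta^*)-\mathbb EL(\theta)$ and $R(u)=\zeta(\theta)-\zeta(\theta^*)-\xi^\top u$. Both $K$ and $R$ vanish at $0$ together with their gradients, and $\nabla^2K(0)=I_p$.

### 2.1 Conditions

These are the conditions of S13 in the above notation. The function $K$ is twice continuously differentiable, $\zeta$ is twice differentiable, and $\nu_0\ge1$. The constant $g>0$ gives a common range for the exponential moments.

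- $(\mathcal L_0)$ $\ \|\nabla^2K(u)-I_p\|\le\delta(r_0)\le 1/2$ for $u\in U(r_0)$.
- $(\mathcal L)$ $\ K(u)\ge b(r)\|u\|^2/2$ for $r\ge r_0$ and $u\in U(r)$, where $b(r)>0$.
- $(ED_0)$ For some positive definite $V_0$, all $a\ne0$, and $|\lambda|\le g$,
$$\log\mathbb E\exp\{\lambda\, a^\top\nabla\zeta(\theta^*)/\|V_0a\|\}\le\nu_0^2\lambda^2/2 .$$
- $(ED_2)$ For some $\omega>0$, all $u\in U$, all unit vectors $a,a'$, and $|\lambda|\le g$,
$$\log\mathbb E\exp\{\lambda\, a^\top\nabla^2R(u)\,a'/\omega\}\le\nu_0^2\lambda^2/2 .$$
- $(\mathcal I)$ $\ B:=D_0^{-1}V_0^2D_0^{-1}\le\mathfrak a^2I_p$.

S13 also requires $rb(r)$ to be non-decreasing, which we do not need.

Two quantile functions enter the result. The first, defined by cases in S13, can be written as
$$
z_{\mathbb H}(x)=\min_{0<\lambda\le g}\Big\{\frac{2p+x}{\lambda}+\frac\lambda2\Big\}.\tag{2.1}
$$
It equals $\sqrt{4p+2x}$ when $4p+2x\le g^2$. The second, $z(B,x)$, is any number such that
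$$
\mathbb P\big(\|\xi\|>z(B,x)\big)\le2e^{-x}.\tag{2.2}
$$

**Remark 2.1.** S13 takes a formula for $z(B,x)$ from Spokoiny (2012) and uses it only through (2.2). Our theorem accepts any valid quantile bound. Under $(ED_0)$ and $(\mathcal I)$, the explicit value $1.6\,\nu_0\,\mathfrak a\,z_{\mathbb H}(x)$ is always admissible, by Lemma A.2 applied to $\xi/(\nu_0\mathfrak a)$.

We also need the scale of $\nabla R$. Let $\omega(r)\in(0,\omega]$, $r\ge r_0$, be any non-increasing function such that
$$
\log\mathbb E\exp\Big\{\lambda\,\frac{a^\top\nabla R(u)}{r\,\omega(r)}\Big\}\le\frac{\nu_0^2\lambda^2}2,\qquad u\in U(r),\quad\|a\|\le1,\quad|\lambda|\le g.\tag{2.3}
$$
This is not a new assumption, because $\omega(r)\equiv\omega$ always qualifies. Indeed,
$$
a^\top\nabla R(u)=\int_0^1a^\top\nabla^2R(tu)\,u\,dt,
$$
where the integrand is almost surely integrable by $(ED_2)$. Jensen's inequality in $t$ and $(ED_2)$ then give (2.3). Finally, define
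$$
\Delta_\circ(x)=\big\{\delta(r_0)+6\nu_0z_{\mathbb H}(x)\,\omega\big\}r_0^2,\qquad
\varrho^*(r,x)=6\nu_0\,z_{\mathbb H}\big(x+\log(2r/r_0)\big)\,r\,\omega(r).
$$
The error term $\Delta_\circ(x)$ is exactly that of S13.

### 2.2 A Bernstein–von Mises Theorem

The closest work after S13 is Panov and Spokoiny (2015), who carry its bracketing method over to semiparametric problems. Later arguments use more structure. Spokoiny and Panov (2019) assume a linear stochastic term and a concave expected log-likelihood, and Brunel (2026) treats log-concave posteriors.

Katsevich (2025), following Kasprzak, Giordano and Broderick (2022), obtains a short proof from the log-Sobolev inequality; see also Katsevich and Spokoiny (2025). It gives the better total variation rate $(p^2/n)^{1/2}$, up to model-dependent factors, for generalized linear and multinomial models. It requires uniform control of the realized Hessian, whereas $(ED_2)$ controls the Hessian only at each fixed point. The next theorem requires neither such uniform control nor concavity.

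**Theorem 2.1.** *Suppose the conditions of Section 2.1, and let $x>0$ satisfy*
$$
r\,b(r)\ge2z(B,x)+5\sqrt p+\sqrt{2x}+4\varrho^*(r,x),\qquad r_0\le r\le r^*.\tag{2.4}
$$
*Then the following hold on one event of probability at least $1-5e^{-x}$. The posterior is proper, and*
$$
\mathbb P\big(\|D_0(\vartheta-\theta^*)\|>r_0\,\big|\,\boldsymbol Y\big)\le e^{-x}.\tag{2.5}
$$
*Its first two moments satisfy*
$$
\|D_0(\bar\vartheta-\breve\theta)\|^2\le4\Delta_\circ(x)+4e^{-x},\qquad
\|I_p-D_0\mathfrak S^2D_0\|\le4\Delta_\circ(x)+4e^{-x}.\tag{2.6}
$$
*With $\eta=D_0(\vartheta-\breve\theta)$, for all $\boldsymbol\lambda\in\mathbb R^p$ such that $\|\boldsymbol\lambda\|^2\le p$,*
$$
\Big|\log\mathbb E\big[e^{\boldsymbol\lambda^\top\eta}\,\big|\,\boldsymbol Y\big]-\|\boldsymbol\lambda\|^2/2\Big|\le2\Delta_\circ(x)+e^{-x}.\tag{2.7}
$$
*For all measurable $A\subseteq\mathbb R^p$,*
$$
\begin{aligned}
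\mathbb P(\eta\in A\mid\boldsymbol Y)&\ge\exp\{-2\Delta_\circ(x)-3e^{-x}\}\,\mathbb P(\gamma\in A)-e^{-x},\\
\mathbb P(\eta\in A\mid\boldsymbol Y)&\le\exp\{2\Delta_\circ(x)+2e^{-x}\}\,\mathbb P(\gamma\in A)+e^{-x}.
\end{aligned}\tag{2.8}
$$

**Remark 2.2.** The conclusions are those of Theorem 2.4 in S13. In place of (2.4), that theorem assumes
$$
r^2b^2(r)\ge x+2p+4z^2(B,x)+8rb(r)\varrho(r,x),\qquad r\ge r_0,\tag{2.9}
$$
together with a weaker inequality implied by this one. Here $\varrho(r,x)=6\nu_0z_{\mathbb H}(x+\log(2r/r_0))\,\omega$. By completing the square and applying Cauchy–Schwarz, (2.4) follows from
$$
r^2b^2(r)\ge16\big\{x+2p+4z^2(B,x)\big\}+8rb(r)\varrho^*(r,x).
$$
So there are two changes: an absolute constant, and $r\omega(r)$ in place of $\omega$.

The second change restores a factor lost in Section 3.3 of S13. There the remainder $R$ on $U(r)$ is given the scale $\omega r$, although $(ED_2)$ yields $\omega r^2$. When the smaller scale is valid, that is, when $\omega(r)=\omega/r$ satisfies (2.3), we have $\varrho^*=\varrho$. This covers generalized linear models, where $R\equiv0$.

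### 2.3 Critical dimension. Examples

#### 2.3.1 I.i.d. case

The correction leaves the dimension requirement of S13 unchanged. Consider the regular i.i.d. scaling on a bounded parameter set:
$$
\delta(r_0)\lesssim r_0/\sqrt n,\qquad\omega\lesssim1/\sqrt n,\qquad g\gtrsim\sqrt n,\qquad r^*\lesssim\sqrt n,\qquad b(r)\gtrsim1,
$$
with $\nu_0$ and $\mathfrak a$ bounded. For $x=\log n$ and $n$ at least a large multiple of $p+x$, we have $\varrho^*(r,x)\lesssim r\sqrt{(p+x)/n}$. Hence (2.4) holds with $r_0^2\asymp p+x$, and $\Delta_\circ(x)\lesssim\{(p+x)^3/n\}^{1/2}$.

#### 2.3.2 Why the radius condition must change

The following examples satisfy all the hypotheses of S13, including (2.9). They play no role in the proof.

In each example $x>\log5$, $r_0^2=x+2p+1$, and $\Theta$ is the centred ball of a large radius $T$. Also $\theta^*=0$, $D_0=I_p$, $\delta(r_0)=0$, $\nu_0=1$, and $\xi=0$. We take $V_0$ so small that the formula in S13 gives $4z^2(B,x)\le1/2$. The function $rb(r)$ starts at $r_0$, is non-decreasing, and is eventually linear. Therefore (2.9) holds for all small $\omega$.

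Each $L$ below is a quasi log-likelihood up to an additive constant. To see this, give $\mathbb P_\theta$ the density $ce^{L(\theta)}$ with respect to $\mathbb P$, with $c$ small, and put the remaining mass on an extra point.

**Example 2.1 (the lost factor).** Let $p=1$ and let $Z_k$ be independent standard normal variables. Take a smooth function $\psi\ge0$ supported in $(1,2)$, with $|\psi''|\le1$ and $\psi\ge c_0>0$ on an interval $J$. Put
$$
L(\theta)=-\theta^2/2+\omega\sum_{k:\,2^k>r_0}4^kZ_k\,\psi(2^{-k}\theta).
$$
The summands have disjoint supports, so $(ED_2)$ holds. Here $b\equiv1$, and $\omega$ can be fixed independently of $T$.

Almost surely $Z_k\ge2/(c_0\omega)$ for infinitely many $k$, and for these $k$ we have $L\ge0$ on $2^kJ$. Hence the posterior mass of $[-r_0,r_0]$ tends to zero almost surely as $T\to\infty$, contradicting (2.5). Enlarging the constants in (2.9), and $r_0$ with them, does not help. The example also explains why (2.4) requires $\omega(r)$ to decay when $\Theta$ is unbounded.

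**Example 2.2 (the coefficient of $x$).** Let $p=1$, $L(\theta)=-\theta^2/2$, and $b\equiv1$. As $T\to\infty$, the left side of (2.5) tends to $\mathbb P(\gamma^2>x+3)=e^{-x/2+o(x)}$. This exceeds $e^{-x}$ for large $x$. The same model shows that $\sqrt{2x}$ in (2.4) cannot be replaced by $c\sqrt x$ with $c<\sqrt2$.

**Example 2.3 (the coefficient of $p$).** Fix $x$ and take $p$ so large that $r_0+1<2\sqrt p$. Let $m$ be smooth, concave and non-decreasing, with $m(r)=r$ on $[0,r_0]$ and $m\le r_0+1$. Put
$$
L(\theta)=-\|\theta\|\,m(\|\theta\|)/2,\qquad b(r)=m(r\wedge T)/(r\wedge T).
$$
As $T\to\infty$, the integral $\int_\Theta e^{L}$ stays bounded, while $\int_\Theta e^{\boldsymbol\lambda^\top\theta+L(\theta)}d\theta\to\infty$ for $\|\boldsymbol\lambda\|^2=p$. Choosing $\omega$ after $T$, so small that (2.9) holds and $\Delta_\circ(x)\le1$, contradicts (2.7).

## 3 Some auxiliary results and proofs

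Theorem 2.1 is vacuous for $x<1$, so let $x\ge1$. Write
$$
z=z(B,x),\qquad\Delta=\Delta_\circ(x),\qquad U_0=U(r_0),\qquad\kappa=\tfrac52\sqrt p+\sqrt{x/2},\qquad\varepsilon=e^{-x}/10 .
$$
Letting $u\to0$ in $(\mathcal L)$ shows that $b(r_0)\le1$. Hence (2.4) gives
$$
r_0\ge2z+2\kappa.\tag{3.1}
$$
By $(\mathcal L_0)$ and Taylor's formula,
$$
\big|K(u)-\|u\|^2/2\big|\le\delta(r_0)\|u\|^2/2\le\|u\|^2/4,\qquad u\in U_0.\tag{3.2}
$$

### 3.1 Oscillation of the stochastic remainder

**Proposition 3.1.** *With probability at least $1-3e^{-x}$,*
$$
\operatorname{osc}_{U_0}R\le6.4\,\nu_0\,\omega\,r_0^2\,z_{\mathbb H}(x),\qquad
\operatorname{osc}_{U(r)}R\le2r\varrho^*(r,x)\quad\text{for all }r>r_0.\tag{3.3}
$$

*Proof.* Put $r_k=(4/3)^kr_0$, $x_0=x$, and $x_k=x+\log(2r_{k-1}/r_0)$ for $k\ge1$. By (2.3) and $\nu_0\ge1$, Theorem A.3 applies to $R/\{\nu_0r_k\omega(r_k)\}$ on the convex set $U(r_k)$, whose diameter is at most $2r_k$. Thus
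$$
\operatorname{osc}_{U(r_k)}R\le6.4\,\nu_0\,\omega(r_k)\,r_k^2\,z_{\mathbb H}(x_k)\qquad\text{for all }k\ge0,
$$
except on an event of probability at most $\sum_ke^{-x_k}=3e^{-x}$. The case $k=0$ gives the first claim. For the second, choose $k$ with $r_{k-1}<r\le r_k$. Then $\omega(r_k)\le\omega(r)$, $x_k\le x+\log(2r/r_0)$, and $6.4\,r_k^2\le12r^2$. ∎

From now on, fix data for which (3.3) holds and $\|\xi\|\le z$. By (2.2), this event has probability at least $1-5e^{-x}$. The rest of the argument is deterministic.

### 3.2 Tail posterior probability and contraction

Set $\ell=-\infty$ outside $U$, and let $\ell_0(u)=\xi^\top u-\|u\|^2/2$. The posterior law of $u$ is $\Pi\propto e^{\ell}$. Its Gaussian approximation is $\Pi_0=\mathcal N(\xi,I_p)\propto e^{\ell_0}$.

**Proposition 3.2.** *The posterior is proper, and both $Q=\Pi$ and $Q=\Pi_0$ satisfy*
$$
\int_{\|u\|>r_0}e^{\sqrt p\,\|u-\xi\|}\,Q(du)\le\varepsilon.\tag{3.4}
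$$

*Proof.* In both cases $Q\propto e^h$ for a function $h$ which is bounded on $U_0$ and satisfies
$$
h(u)\ge\xi^\top u-\tfrac34\|u\|^2\quad\text{on }U_0,\qquad h(u)\le-\kappa\|u\|\quad\text{outside }U_0.\tag{3.5}
$$
For $\Pi_0$, take $h=\ell_0$ and use (3.1). For $\Pi$, take $h=\ell-\min_{U_0}R$. The first inequality then follows from (3.2). For $u\in U$ with $\|u\|=r>r_0$, condition $(\mathcal L)$, (3.3) and (2.4) give
$$
h(u)\le r\big\{z-rb(r)/2+2\varrho^*(r,x)\big\}\le-\kappa r .
$$

Let $v$ be the volume of the centred ball of radius $\sqrt p$, which lies in $U_0$. The function $\xi^\top u$ has mean zero on this ball, so Jensen's inequality gives $\int e^h\ge ve^{-3p/4}$.

Since $t\le e^{t-1}$, the sphere of radius $r$ has area
$$
v\,\frac pr\Big(\frac r{\sqrt p}\Big)^p\le v\,\frac pr\,e^{\sqrt p\,r-p}.
$$
On this sphere $\|u-\xi\|\le3r/2$ when $r>r_0$, by (3.1). Put $\alpha=\kappa-\frac52\sqrt p=\sqrt{x/2}$. By (3.5), $e^h$ is integrable and the left side of (3.4) is at most
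$$
pe^{-p/4}\int_{r_0}^\infty e^{-\alpha r}\,\frac{dr}r\le pe^{-p/4}\,\frac{e^{-\alpha r_0}}{\alpha r_0}.
$$
Here $pe^{-p/4}\le2$ and $\alpha r_0\ge2\alpha\kappa=x+5\sqrt{px/2}\ge x+3$. So the bound is at most $e^{-x-3}/2\le\varepsilon$. ∎

In particular, $\Pi(U_0)$ and $\Pi_0(U_0)$ lie in $[1-\varepsilon,1]$. This proves (2.5).

### 3.3 Gaussian approximation of the posterior

Up to an additive constant, $\log(d\Pi/d\Pi_0)$ equals $\|u\|^2/2-K(u)+R(u)$. By (3.2) and (3.3), its oscillation on $U_0$ is at most
$$
\delta(r_0)r_0^2+6.4\,\nu_0\,\omega\,r_0^2\,z_{\mathbb H}(x)\le\tfrac{16}{15}\Delta .
$$
The mean of $d\Pi/d\Pi_0$ under $\Pi_0(\cdot\mid U_0)$ is $\Pi(U_0)/\Pi_0(U_0)$, which lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Therefore
$$
e^{-\tau}\le\frac{d\Pi}{d\Pi_0}\le e^{\tau}\quad\text{on }U_0,\qquad\tau:=\tfrac{16}{15}\Delta+2\varepsilon.\tag{3.6}
$$

Write $\mathbb E^\circ$ for posterior expectation, and note that $\eta=u-\xi$. Let $F$ be measurable with $0\le F(y)\le e^{\sqrt p\|y\|}$. Using (3.6) on $U_0$ and (3.4) outside it, we obtain
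$$
e^{-\tau}\big\{\mathbb EF(\gamma)-\varepsilon\big\}\le\mathbb E^\circ F(\eta)\le e^{\tau}\,\mathbb EF(\gamma)+\varepsilon.\tag{3.7}
$$

The choice $F=\mathbf 1_A$ gives (2.8). For $F(y)=e^{\boldsymbol\lambda^\top y}$ we have $\mathbb EF(\gamma)=e^{\|\boldsymbol\lambda\|^2/2}\ge1$. So the left side of (2.7) is at most $\tau+2\varepsilon\le2\Delta+e^{-x}$, which proves (2.7).

### 3.4 Moments of the posterior

Fix a unit vector $a$. Let $\mu$ and $\sigma^2$ be the posterior mean and variance of $X=a^\top\eta$. Since $1+t^2\le e^t$ for $t\ge0$, (3.4) shows that they are finite, and that the complement of $U_0$ contributes at most $\varepsilon$ to $\mathbb E^\circ X^2$.

By Cauchy–Schwarz, $F(y)=(a^\top y-\mu)^2/(1+\mu^2)$ is at most $1+\|y\|^2$. Also $\mathbb EF(\gamma)=1$. So (3.7) gives
$$
\sigma^2\ge\mathbb E^\circ F(\eta)\ge e^{-\tau}(1-\varepsilon)\ge1-\tau-\varepsilon .
$$

For an upper bound, put $q=\lfloor\tau\rfloor+1$. We have $\mathbb E(a^\top\gamma)^{2q}=1\cdot3\cdots(2q-1)\le q^q$ by the inequality of arithmetic and geometric means. Jensen's inequality, (3.6), and the bound $e^t\le1+(e-1)t$ on $[0,1]$ give
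$$
\mathbb E^\circ\big[X^2\mathbf 1_{U_0}\big]\le\big(\mathbb E^\circ\big[X^{2q}\mathbf 1_{U_0}\big]\big)^{1/q}\le qe^{\tau/q}\le q+(e-1)\tau\le1+e\tau .
$$

Altogether,
$$
1-\tau-\varepsilon\le\sigma^2\le\sigma^2+\mu^2\le1+e\tau+\varepsilon .
$$
Hence both $\mu^2$ and $|\sigma^2-1|$ are at most
$$
(e+1)\tau+2\varepsilon\le\tfrac{15}4\tau+2\varepsilon\le4\Delta+e^{-x}.
$$
Taking the supremum over $a$ gives (2.6) and completes the proof of Theorem 2.1. ∎

## Appendix A. An averaging bound for the oscillation of a random process

The ideas behind this section are known. Averaging a gradient along segments is the usual proof of Morrey's inequality; see Gilbarg and Trudinger (1983, Chapter 7). Bounding a random process by one integral functional goes back to Garsia, Rodemich and Rumsey (1970), and Bednorz (2007) develops closely related Sobolev-type inequalities for this purpose. The volume comparison with a shrunken convex set is familiar from Blum and Kalai (1999). Lemma A.2 is an elementary form of the variational method for bounding norms; see Zhivotovskiy (2024). Combined as below, these ideas produce exactly the function $z_{\mathbb H}$ which S13 obtains by chaining.

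Let $C\subset\mathbb R^p$ be a bounded convex set of positive volume. Write $\operatorname{av}_{v\in C}$ for the average with respect to Lebesgue measure on $C$.

**Lemma A.1.** *If $\varphi$ is measurable and bounded below on $C$, then for all $u\in C$ and $0<t\le1$,*
$$
\operatorname{av}_{v\in C}\varphi\big((1-t)u+tv\big)\le p\log(1/t)+\log\operatorname{av}_{v\in C}e^{\varphi(v)} .
$$

*Proof.* The left side is the average of $\varphi$ over $C_t=(1-t)u+tC$. By Jensen's inequality, it is at most the logarithm of the average of $e^\varphi$ over $C_t$. Now use $C_t\subseteq C$ and $\operatorname{vol}C_t=t^p\operatorname{vol}C$. ∎

Put $c=1-1/e$, so that $1/c<1.6$.

**Lemma A.2.** *Let a random vector $W\in\mathbb R^p$ satisfy*
$$
\log\mathbb Ee^{\lambda a^\top W}\le\lambda^2/2,\qquad\|a\|\le1,\quad0<\lambda\le g.\tag{A.1}
$$
*Then $\mathbb Ee^{c\lambda\|W\|}\le e^{p+\lambda^2/2}$ for $0<\lambda\le g$. In particular, $\mathbb P\big(\|W\|>1.6\,z_{\mathbb H}(x)\big)\le e^{-x}$ for $x>0$.*

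*Proof.* Apply Lemma A.1 on the unit ball, with $\varphi(a)=\lambda a^\top W$, $t=1/e$, and $u$ a unit vector such that $u^\top W=\|W\|$. This gives
$$
e^{c\lambda\|W\|}\le e^p\operatorname{av}_{\|a\|\le1}e^{\lambda a^\top W}.
$$
Take expectations. The last claim follows from Markov's inequality and (2.1). ∎

**Theorem A.3.** *Let $f$ be a random continuously differentiable function on $C$ such that $\nabla f(v)$ satisfies (A.1) for each $v\in C$. Then for $x>0$, with probability at least $1-e^{-x}$,*
$$
\operatorname{osc}_Cf\le3.2\,\operatorname{diam}(C)\,z_{\mathbb H}(x).
$$

*Proof.* Let $\lambda$ attain the minimum in (2.1). Put $\varphi=c\lambda\|\nabla f\|$ and $S=\operatorname{av}_{v\in C}e^{\varphi(v)}$. By Lemma A.2, Fubini's theorem and Markov's inequality, with probability at least $1-e^{-x}$,
$$
\log S\le p+\lambda^2/2+x .
$$
On this event, integrate along segments and use Lemma A.1 together with $\int_0^1\log(1/t)\,dt=1$. For every $u\in C$,
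$$
\begin{aligned}
\operatorname{av}_{v\in C}|f(u)-f(v)|
&\le\frac{\operatorname{diam}C}{c\lambda}\int_0^1\operatorname{av}_{v\in C}\varphi\big((1-t)u+tv\big)\,dt\\
&\le\frac{\operatorname{diam}C}{c\lambda}\,(p+\log S)\le1.6\,\operatorname{diam}(C)\,z_{\mathbb H}(x).
\end{aligned}
$$
Finally, average the inequality $|f(u)-f(u')|\le|f(u)-f(v)|+|f(u')-f(v)|$ over $v\in C$. ∎
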